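# A Short Proof of the Lower Bound for Approximating the Number of Relevant Variables

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the task of distinguishing, by queries, between Boolean functions that depend on at most $k$ variables and functions that are $\epsilon$-far from depending on at most $(1+\gamma)k$ variables. Ron and Tsur proved that this task requires $\Omega(k/\log k)$ queries, by a reduction that invokes the Valiant–Valiant lower bound for estimating support size. We give a short direct proof. Its only algebraic ingredient is that high-order finite differences of a polynomial vanish. The proof covers adaptive algorithms, every constant $\epsilon<1/2$ and every constant $\gamma$, and it gives the same bound when $(1+\gamma)k$ is replaced by any fixed power of $k$. We also give a short analysis of the accompanying algorithm.

## 1 Introduction

The number of variables on which a function depends is a basic measure of its complexity, and one would like to estimate it from few evaluations of the function. A function $f:\{0,1\}^n\to\{0,1\}$ is a *$k$-junta* if it depends on at most $k$ variables. In the testing problem studied by Fischer et al. [7], an algorithm must accept $k$-juntas and reject functions that are *$\epsilon$-far* from all of them, meaning that they disagree with each one on at least an $\epsilon$-fraction of the inputs. For small constant $\epsilon$, the query complexity of this problem is $\Theta(k\log k)$ [3, 11].

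Does the problem become much easier if the algorithm has to reject only functions that are far from all $(1+\gamma)k$-juntas? Blais, Brody and Matulef [4] showed that it does not when $\gamma=O(1/\sqrt k)$. The main theorem of Ron and Tsur [10, Theorem 1.1] is that $\Omega(k/\log k)$ queries are needed even for constant $\gamma$. Their proof treats $\gamma\le 1$, a sufficiently small constant $\epsilon$, and $n\ge 8k$.

That proof is a reduction from the Distinct Elements problem, and its difficulty lies in the lower bound of Valiant and Valiant [13], which rests on multivariate central limit theorems. The simplest earlier route that we know of replaces [13] by the support size lower bound of Wu and Yang [14], or by its recent adaptation due to Bao, Gao and Yao [2]. Wu and Yang obtain two random variables with matching moments from linear programming duality and the best polynomial approximation of $1/x$. They then pass to Poisson sampling, compare Poisson mixtures, and account for probabilities that sum to $1$ only approximately. A reduction to juntas is still needed after these steps.

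**Our Results.** We prove the theorem of Ron and Tsur from first principles, in the following form.

**Theorem 1.1** *Fix $0<\epsilon<1/2$. Let $k$ be sufficiently large, let $k\le K\le 2^{k^{1/3}}$, and let $n\ge 3K$. Every algorithm, adaptive or not, that distinguishes $k$-juntas from functions that are $\epsilon$-far from all $K$-juntas makes $\Omega(k/\log K)$ queries.*

*In particular, for every constant $\gamma>0$, taking $K=\lfloor(1+\gamma)k\rfloor$ gives a lower bound of $\Omega(k/\log k)$.*

Ron and Tsur complement their lower bound with an algorithm that makes $O(k\log(1/\gamma)/(\epsilon\gamma^2))$ queries [10, Theorem 1.2]. We include a shorter analysis of essentially the same algorithm, which also removes the logarithmic factor.

**Theorem 1.2** *For $k\ge1$ and $0<\epsilon,\gamma<1$, there is a non-adaptive algorithm that distinguishes $k$-juntas from functions that are $\epsilon$-far from all $(1+\gamma)k$-juntas using $O(k/(\epsilon\gamma^2))$ queries.*

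**Techniques.** In the hard functions, a few address variables select a row of a random Boolean matrix, and the row specifies a parity of the other variables. Each column has a hidden bias, and given the biases all entries are independent. In one case most biases are zero, so the function is a junta. In the other case all biases are $\Omega(1/K)$, so the matrix has no large zero submatrix and the function is far from every $K$-junta. The two distributions of biases share their first $O(\log K)$ moments.

A query reveals at most one row, and the columns are independent. Hence the lower bound reduces to a calculation about $q$ tosses of a single coin. No Poisson sampling is needed to create independence, and no normalization is needed because the biases do not have to sum to $1$. The two distributions of biases are given by a formula, so duality and approximation theory are not needed either.

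The ingredients have the following sources.

- Addressing functions were used for junta lower bounds in [1, 10]. The version with parities and hidden column biases appears in Bao, Gao and Yao [2], which is the closest work to this one. They use it, with moment matching, to prove an $\Omega(\sqrt{k/\epsilon})$ quantum lower bound. Their bounds of order $k/\log k$ go through support size.
- Moment matching for support size goes back to Raskhodnikova et al. [9]. Dividing each weight by its location and putting the leftover mass at zero is a device used in [14].
- Alternating weights on the squares, decaying like $1/j^2$, come from Špalek's dual polynomial for OR [12] and its variants (see [5]). Eden et al. [6] use the same binomial identity as we do to match moments. Kayal et al. [8] use moment matching, together with truncation of a polynomial, to prove an $\Omega(\sqrt k)$ quantum lower bound for juntas.

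Our contribution is to combine these ideas into a direct proof of the classical bound that avoids distribution testing altogether.

**Organization.** Section 2 fixes notation and records two elementary facts. Theorem 1.1 is proved in Section 3.1. Theorem 1.2 is proved, independently, in Section 3.2.

## 2 Preliminaries

The *distance* between two Boolean functions is the fraction of inputs on which they differ. An algorithm *distinguishes* one class of functions from another if it accepts every member of the first, and rejects every member of the second, with probability at least $2/3$.

The *statistical distance* between two distributions is the largest difference between the probabilities that they assign to an event. It bounds the difference between the acceptance probabilities of any randomized procedure on the two distributions. Replacing one coordinate at a time and applying the triangle inequality gives the following.

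**Claim 2.1** *If $\mu$ and $\nu$ have statistical distance at most $\delta$, then the product distributions $\mu^m$ and $\nu^m$ have statistical distance at most $m\delta$.*

We also use the standard identity for finite differences.

**Claim 2.2** *If $P$ is a polynomial of degree less than $2d$, then $\sum_{j=-d}^{d}(-1)^j\binom{2d}{d+j}P(j)=0$.*

**Proof:** The operator $\Delta P(z)=P(z+1)-P(z)$ lowers the degree, so $\Delta^{2d}P=0$. The sum equals $(-1)^d\Delta^{2d}P(-d)$. ■

## 3 Separating Small Juntas from Functions Far from Larger Juntas

### 3.1 The Lower Bound

We first construct two random variables with the same low moments, one of which is always at least $1$ while the other is usually $0$.

**Claim 3.1** *For every integer $d\ge1$ and real $M\ge3$ there are random variables $X\in[1,1+Md^2]$ and $Y\in[0,1+Md^2]$ such that $\Pr[Y\ne0]\le 3/M$ and $\mathrm E[X^r]=\mathrm E[Y^r]$ for $r=1,\dots,d$.*

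**Proof:** For integers $-d\le j\le d$ let
$$w_j=\frac{\binom{2d}{d+j}}{1+Mj^2},\qquad\text{and let}\qquad Z=\sum_{j\text{ even}}w_j .$$
To draw $X$, choose an even $j$ with probability $w_j/Z$ and output $1+Mj^2$. To draw $Y$, choose an odd $j$ with probability $w_j/Z$ and output $1+Mj^2$, and with the remaining probability output $0$. Since $Z\ge w_0=\binom{2d}{d}\ge\binom{2d}{d+j}$, we have
$$\sum_{j\text{ odd}}\frac{w_j}{Z}\le\sum_{j\text{ odd}}\frac1{Mj^2}\le\frac{\pi^2}{4M}\le\frac3M\le 1 .$$
Thus $Y$ is well defined and $\Pr[Y\neq0]\le3/M$. For $1\le r\le d$,
$$\mathrm E[X^r]-\mathrm E[Y^r]=\frac1Z\sum_{j=-d}^d(-1)^j\binom{2d}{d+j}(1+Mj^2)^{r-1},$$
which is $0$ by Claim 2.2. ■

We now describe the hard functions. Let $\beta=1-2\epsilon$, and set
$$m=2K,\qquad \ell=\lceil\log_2m\rceil,\qquad d=\lceil2\ln(10m)\rceil,\qquad M=\frac{120K}{k},\qquad \rho=\frac2{\beta K}.$$
The biases will be distributed as $\rho X$ or as $\rho Y$, so they never exceed
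$$p_{\max}=\rho(1+Md^2)\le\frac{242\,d^2}{\beta k}. \tag{1}$$
Both $\ell$ and $d$ are $O(\log K)=O(k^{1/3})$. Hence, for sufficiently large $k$, we have $p_{\max}\le1$, $\ell\le k/2$ and $\ell+m\le n$.

Let $B$ be a Boolean matrix with $m$ columns and $R=2^\ell\geq m$ rows, where the rows are indexed by *addresses* $a\in\{0,1\}^\ell$. Define
$$f_B(a,y_1,\dots,y_m)=\bigoplus_{i=1}^m B_{a,i}\,y_i .$$
We regard $f_B$ as a function of $n$ variables that ignores the last $n-\ell-m$ of them.

A *yes-matrix* is drawn as follows. For each column $i$ independently, draw a bias $p_i$ distributed as $\rho Y$, and fill the column with independent bits that equal $1$ with probability $p_i$. A *no-matrix* is drawn in the same way, with $\rho X$ in place of $\rho Y$.

**Claim 3.2** *Each of the following holds with probability at least $9/10$.*

1. *For a yes-matrix $B$, the function $f_B$ is a $k$-junta.*
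2. *For a no-matrix $B$, the function $f_B$ is $\epsilon$-far from all $K$-juntas.*

**Proof:** In a yes-matrix, the expected number of nonzero biases is at most $3m/M=k/20$. By Markov's inequality, with probability at least $9/10$ there are at most $k/2$ of them. In that case $f_B$ depends on at most $\ell+k/2\le k$ variables.

For the second item, suppose that $f_B$ is at distance less than $\epsilon$ from a $K$-junta $h$. Since $m=2K$, there is a set $C$ of $K$ columns such that $h$ ignores $y_i$ for every $i\in C$. If $B_{a,i}=1$ for some $i\in C$, then on inputs with address $a$, flipping $y_i$ changes $f_B$ and does not change $h$. The two functions then differ on exactly half of the inputs with address $a$. This can happen for at most $2\epsilon R$ addresses, so $B$ has an all-zero submatrix with $K$ columns and at least $\beta R$ rows.

In a no-matrix all biases are at least $\rho$. Conditioned on the biases, a given submatrix of this size is therefore all zero with probability at most $(1-\rho)^{\beta RK}\le e^{-2R}$. There are at most $2^{R+m}\le4^R$ submatrices, and $(4/e^2)^R\le1/10$ because $R\ge4$. ■

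The definitions of yes-matrices and no-matrices make sense for any number of rows. With few rows, the two look alike.

**Claim 3.3** *If $q\le d/(12p_{\max})$, then a $q\times m$ yes-matrix and a $q\times m$ no-matrix have statistical distance at most $1/10$.*

**Proof:** Consider a single column $v\in\{0,1\}^q$ and any event concerning it. Write the indicator of the event as a multilinear polynomial $\sum_{S\subseteq[q]}c_S\prod_{s\in S}v_s$. By inclusion–exclusion, $c_S$ is a signed sum of $2^{|S|}$ values of the indicator, so $|c_S|\le2^{|S|}$.

A monomial of degree $r$ has expectation $\mathrm E[p^r]$, where $p$ is the bias of the column. By Claim 3.1, this expectation is the same in the two cases when $r\le d$. For larger $r$ it lies in $[0,p_{\max}^r]$ in both cases. The two probabilities of the event therefore differ by at most
$$\sum_{r>d}\binom qr(2p_{\max})^r\;\le\; e^{-d}\sum_{r=0}^q\binom qr(2e\,p_{\max})^r\;\le\; e^{-d+6qp_{\max}}\;\le\; e^{-d/2}\;\le\;\frac1{10m}.$$
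The $m$ columns are independent, so Claim 2.1 completes the proof. ■

**Proof of Theorem 1.1:** Consider a distinguishing algorithm that makes at most $q$ queries. By Claim 3.2, it accepts $f_B$ with probability at least $\frac9{10}\cdot\frac23=\frac35$ for a yes-matrix $B$, and with probability at most $\frac1{10}+\frac13<\frac12$ for a no-matrix $B$.

We can simulate the algorithm given only a $q\times m$ matrix of the same type. Whenever a query contains a new address, assign to that address the next unused row of the matrix. Answer each query using the row assigned to its address. Conditioned on the biases, the rows of $B$ are independent and identically distributed, so the row at a new address is a fresh sample even when the address is chosen adaptively. The simulation thus has the same acceptance probabilities as the algorithm.

These probabilities differ by more than $1/10$. By Claim 3.3 and Equation (1),
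$$q>\frac d{12p_{\max}}\ge\frac{(1-2\epsilon)\,k}{2904\,d}=\Omega\!\left(\frac k{\log K}\right).\qquad■$$

### 3.2 The Algorithm

The *independence test* of [7] on a set $S\subseteq[n]$ draws a uniform $x\in\{0,1\}^n$, obtains $x'$ by resampling the coordinates in $S$, and *fails* if $f(x)\ne f(x')$. Its failure probability $I(S)$ is the *influence* of $S$. Figure 1 gives the algorithm of Ron and Tsur with slightly different parameters.

> 1. Perform $t=\lceil300/\gamma^2\rceil$ independent rounds of the following.
>
>    (a) Draw $S\subseteq[n]$ by leaving out each coordinate independently with probability $e^{-1/k}$.
>
>    (b) Run the independence test on $S$ independently $N=\lceil40k/\epsilon\rceil$ times. Call the round *quiet* if no test fails.
>
> 2. Accept if and only if the fraction of quiet rounds is at least $1/e-\gamma/20$.

Figure 1: The algorithm of Theorem 1.2.

The analysis in [10] separates variables of large and small influence. We instead compute the probability of a quiet round exactly, in terms of a union of Fourier samples. Such unions underlie the quantum testers of [1, 2]. Here they appear only in the analysis.

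**Claim 3.4** *For every $f$ there is a random set $T\subseteq[n]$ such that $I(S)=\Pr[T\cap S\ne\emptyset]$ for all $S$. If $f$ depends only on the coordinates in $J$, then $T\subseteq J$ with probability $1$. If $f$ is $\epsilon$-far from all $K$-juntas, then $\Pr[T\not\subseteq J]\ge\epsilon$ whenever $|J|\le K$.*

**Proof:** Let $F=(-1)^f$, with Fourier expansion $F(x)=\sum_A\hat F(A)(-1)^{\sum_{i\in A}x_i}$, so that $\sum_A\hat F(A)^2=1$. With probability $1/2$ let $T=\emptyset$, and otherwise let $T=A$ with probability $\hat F(A)^2$. For $x,x'$ as in the test, expanding gives $\mathrm E[F(x)F(x')]=\sum_{A\cap S=\emptyset}\hat F(A)^2$. Hence
$$I(S)=\tfrac12\big(1-\mathrm E[F(x)F(x')]\big)=\Pr[T\cap S\ne\emptyset].$$

Now take $S=[n]\setminus J$, and let $u=\Pr[f(x)=1\mid x_J]$. Then $\Pr[T\not\subseteq J]=I(S)=\mathrm E[2u(1-u)]$. This is $0$ if $f$ depends only on $J$. In general it is at least $\mathrm E[\min(u,1-u)]$, which is the distance from $f$ to the nearest function of $x_J$. ■

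**Proof of Theorem 1.2:** Let $U$ be the union of $N$ independent copies of $T$, drawn independently of $S$. By Claim 3.4,
$$\Pr[\text{a round is quiet}]=\mathrm E_S\big[(1-I(S))^N\big]=\Pr[S\cap U=\emptyset]=\mathrm E\big[e^{-|U|/k}\big]. \tag{2}$$
If $f$ is a $k$-junta, then $|U|\le k$, so this probability is at least $1/e$.

Suppose that $f$ is $\epsilon$-far from all $K$-juntas, where $K=\lfloor(1+\gamma)k\rfloor$. Write $K+1=(1+\alpha)k$, so that $\max(\gamma,1/k)\le\alpha\le1$. As long as the union has at most $K$ elements, the next copy of $T$ enlarges it with probability at least $\epsilon$. Since $K\le N\epsilon/2$, Chebyshev's inequality gives
$$\Pr[|U|\le K]\le\Pr[\mathrm{Bin}(N,\epsilon)\le K]\le\frac4{N\epsilon}\le\frac1{10k}\le\frac\alpha{10}.$$
By convexity, $e^{-1-\alpha}\le 1/e-\alpha/5$ for $0\le\alpha\le1$. The probability in Equation (2) is therefore at most
$$e^{-1-\alpha}+\frac{\alpha}{10}\le\frac1e-\frac\gamma{10}.$$

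The fraction of quiet rounds has variance at most $1/(4t)$. By Chebyshev's inequality, it deviates from its mean by $\gamma/20$ or more with probability at most $1/3$, so the algorithm is correct. It makes $2Nt=O(k/(\epsilon\gamma^2))$ queries, all of which can be chosen in advance. ■
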